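# Iterated Scaled PCA: Reaching the Ceiling on Forecast Combination in a Weak One-Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled PCA weights each predictor by its predictive slope before extracting a factor. We ask how much a forecaster can gain from such supervision, and how to gain it. We study a Gaussian one-factor model with $T$ independent periods and polynomially many predictors. The loadings are i.i.d. from an arbitrary distribution that may change with $T$. Squared loadings are polynomially below $T^{-1/2}$, and the predictable share of the target is polynomially above $T^{-1/2}$ and bounded away from one.

A scalar fixed-point equation gives an asymptotic ceiling on out-of-sample $R^2$. It applies to every bounded combination of nonlinear forecasts that each use at most $T^{c'}$ predictors, for a small $c'>0$, and to every polynomial forecast of that degree. An iterated scaled PCA reaches the ceiling, given an arbitrarily small fraction more data. It runs in polynomial time and knows neither the loading distribution nor the predictability of the target. For rare loadings of equal size and a weakly predictable target, we obtain a closed-form threshold. Below it these combinations capture none of the predictability. Above it the iteration captures all of it, while the original scaled PCA does not.

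**JEL codes:** C38, C53, C55

**Keywords:** Forecast Combination, Scaled PCA, Weak Factors, Supervised Learning

## 1 Introduction

Principal component analysis (PCA) summarizes a large panel without reference to the variable being forecast. When the factor is weak, this can be costly: below a critical signal strength, the leading component carries no information about it (Baik, Ben Arous, and Péché, 2005; Onatski, 2012). Huang, Jiang, Tong, and Zhou (2019) propose scaled PCA (s-PCA), which multiplies each predictor by its predictive slope before applying PCA. Each scaled predictor is itself a forecast, so s-PCA is a way of pooling small forecasting models. This raises two questions. How well can small models be pooled? And which use of the target does as well?

In this paper, we answer both questions in a Gaussian one-factor model with independent periods and i.i.d. loadings. We require that each predictor be weakly informative and that the target be more informative than any single predictor, in the sense of Assumption 2.2. The loadings may be dense, sparse, or spread over many scales. The ratio of the number of predictors $N$ to $T$ may vanish or grow polynomially, and the predictability of the target may tend to zero.

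Our method, iterated s-PCA (is-PCA), makes two changes to s-PCA. First, it learns the scale. A predictor is weighted by the average hold-out slope of all predictors with a similar in-sample $t$-statistic. Second, it uses the resulting index, together with the target, to compute sharper $t$-statistics, and then repeats.

Theoretically, we establish a ceiling and show that is-PCA reaches it. The ceiling covers bounded combinations of arbitrary nonlinear models with up to $T^{c'}$ predictors each. The models and their weights may depend on the target, on all marginal slopes, and on the true loading distribution. For any fixed $\epsilon>0$, is-PCA with $(1+\epsilon)N$ predictors and $(1+\epsilon)T$ periods asymptotically does at least as well as all of them. No constant or logarithmic factor is lost.

We then apply the results to a panel in which most predictors are pure noise. The threshold for successful forecasting falls exponentially in the squared $t$-statistic of an informative predictor. Suppose that this $t$-statistic averages two in absolute value and that the signal-to-noise ratio is 2% of the level PCA needs. In the limit, s-PCA captures at most 15% of the predictability, and is-PCA captures all of it.

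Our study is related to work on supervised factor estimation by Bair, Hastie, Paul, and Tibshirani (2006), Bai and Ng (2008), Kelly and Pruitt (2015), Huang, Jiang, Li, Tong, and Zhou (2022), and Giglio, Xiu, and Zhang (2023). The theory in this literature gives sufficient conditions and convergence rates for particular methods. For semi-supervised sparse classification, Azar and Nadler (2024) give an algorithm and a low-degree lower bound, with a gap between them. We give a bound and a method that meet.

Our study also builds on approximate message passing (Bayati and Montanari, 2011; Bolthausen, 2014). Our fixed-point equation is its state evolution, and we use its Gaussian conditioning argument. Zhong, Su, and Fan (2022) learn a fixed prior when $N$ is proportional to $T$, and Li and Wei (2022) allow a growing number of iterations. Regressing one replicate on another to learn a posterior mean appears in Ignatiadis, Saha, Sun, and Muralidharan (2023).

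For lower bounds, Montanari and Wein (2025), Li (2026), and Fu, Jones, Sohn, and Wein (2026) show that low-degree polynomials cannot beat message passing in the symmetric rank-one model with a fixed prior. Sohn and Wein (2025) match the planted submatrix threshold of Hajek, Wu, and Xu (2018). We borrow Li's conditional version of the Schramm and Wein (2022) cumulant bound, and his removal of trees. Our bound goes further in being uniform over priors that change with $T$, over aspect ratios, and over weak supervision. It also covers arbitrary functions of entire predictor series, a class similar to the one Kunisky (2025) studies for testing.

Section 2 presents the method and the main results. Section 3 applies them, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

This section describes is-PCA, defines its competitors, and compares their efficiency.

### 2.1 Iterated s-PCA

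Let $y_t$ be the future value of the target that is paired with the date-$t$ predictors $X_t=(x_{1,t},\dots,x_{N,t})'$. The model is
$$y_t=\delta Z_t+\sigma\varepsilon_t,\qquad x_{i,t}=\lambda_iZ_t+e_{i,t},\qquad \sigma^2=1-\delta^2,\quad\delta>0. \tag{1}$$
We observe $y=(y_1,\dots,y_T)'$, the $T\times N$ panel $X$, and $X_{T+1}$. The efficiency of a forecast $\hat y$ of $y_{T+1}$ is
$$\operatorname{Eff}(\hat y)=1-\mathbb E(\hat y-\delta Z_{T+1})^2/\delta^2 .$$
This is its population out-of-sample $R^2$ divided by $\delta^2$, the $R^2$ available to someone who observes the factor.

Fix $\zeta\in(0,1/4)$, and put $L=\lceil\log T\rceil$ and $K=L^2$. The first $n=\lceil(1-\zeta)T\rceil$ periods form the training block $(X^\circ,y^\circ)$. Divide the rest into $K+1$ hold-out blocks of equal length $n'$, discarding any remainder. Let $\beta^{(k)}=X^{(k)\prime}y^{(k)}/n'$ be the vector of slopes on hold-out block $k$.

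Partition the real line into bins. Cut $[-L^2,L^2]$ into intervals of length $L^{-2}$, and cut the rest at $\pm L^2(1+1/L)^j$ for $j=1,\dots,2L^2$. For $b=(b_0,\dots,b_k)$, define
$$F_j(b)=b_j\Big/\sqrt{\textstyle\big(1+\sum_{l<j}b_l^2\big)\big(1+\sum_{l\le j}b_l^2\big)},\qquad j=0,\dots,k.$$

For each trial value $\tilde\delta\in\{1/T,\dots,(T-1)/T\}$, start from $z_0=y^\circ/\|y^\circ\|$ and $\hat b_0=\tilde\delta/\sqrt{1-\tilde\delta^2}$. Let $P_k$ project on the span of $w_1,\dots,w_k$, with $P_0=0$, and let $Q_k$ project on the span of $z_0,\dots,z_k$. Round $k=0,\dots,K-1$ has three steps.

1. *Update the $t$-statistics.* Set $r_k=(I-P_k)X^{\circ\prime}z_k$, $\hat f=\sqrt n\,F(\hat b_0,\dots,\hat b_k)$, and $\nu=\hat f/\|\hat f\|$. Compute
$$\tau^{(k)}=\sum_{j=0}^k\nu_j\Big(r_j+\hat f_j\sum_{l=1}^j\hat b_lw_l\Big).\tag{2}$$
2. *Learn the scales.* Assign the entries of $\sqrt{1-\zeta^2}\,\tau^{(k)}+\zeta\xi^{(k)}$ to bins, where $\xi^{(k)}$ is a fresh standard normal vector. Let $m_i$ be the average of $\beta^{(k+1)}$ over the predictors in the same bin as $i$.
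3. *Extract an index.* Let $w_{k+1}$ be $(I-P_k)m$ normalized to unit length, and let $z_{k+1}$ be $(I-Q_k)X^\circ w_{k+1}$ normalized likewise. Stop this run if either vector is zero. Set $\hat b_{k+1}=w_{k+1}'\beta^{(k+1)}/\tilde\delta$, and record the candidate weights
$$\omega=\tilde\delta\sum_{j=1}^{k+1}\hat b_jw_j\Big/\Big(1+\sum_{j=1}^{k+1}\hat b_j^2\Big).\tag{3}$$

Among all candidates and $\omega=0$, choose the one with the smallest squared error on the last hold-out block. The is-PCA forecast is $\omega'X_{T+1}$, clipped to $[-L,L]$. It takes $NT^2(\log T)^{O(1)}$ operations.

In the first round, (2) is the vector of marginal slopes that s-PCA uses, expressed as $t$-statistics. Later rounds replace the target by a better proxy for the factor. The projections stop a predictor from being rewarded for its own contribution to that proxy.

### 2.2 Forecast Combinations

Let $\tau=X'y/\|y\|$ be the vector of all marginal $t$-statistics. For a set $A$ of predictors, let $x_A$ denote their observations at dates $1,\dots,T+1$. A *forecast combination of order $D$* is
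$$\hat y=\sum_{|A|\le D}p_A(y,\tau,x_A),\qquad \sum_A\sup_{x_A}|p_A(y,\tau,x_A)|\le e^D, \tag{4}$$
where the $p_A$ are measurable functions. They may depend on the true parameters of the model.

Once the individual forecasts are clipped, this class includes averages of univariate forecasts (Rapach, Strauss, and Zhou, 2010) and complete subset regressions (Elliott, Gargano, and Timmermann, 2013). It includes averages of any learning method over subsets of $D$ predictors. It also includes screening down to $D$ predictors by their slopes, followed by any method.

A *polynomial forecast of degree $D$* is a square-integrable polynomial of degree at most $D$ in $(X,X_{T+1})$, with coefficients that are arbitrary functions of $(y,\tau)$. This class includes unnormalized power iterations on a panel rescaled by any function of the slopes.

### 2.3 Asymptotic Efficiency of is-PCA

**Assumption 2.1.** *The variables $Z_t$, $\varepsilon_t$, and $e_{i,t}$ are independent standard normal. The loadings $\lambda_i$ are independent of them and are i.i.d. from a distribution $G$ on $[-a,a]$.*

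**Assumption 2.2.** *For a constant $c\in(0,1/2)$,*
$$N\le T^{1/c},\qquad a^2\le T^{-1/2-c},\qquad T^{-1/2+c}\le\delta^2\le1-c .$$

All of $N$, $G$, $a$, and $\delta$ may vary with $T$. The bound on $a$ says that the correlation between any two predictors is below its sampling error. Total factor strength $N\mathbb E\lambda^2$ may still diverge.

For $\lambda\sim G$ and an independent standard normal $\xi$, put
$$\psi(x)=\mathbb E\Big[\mathbb E\big(\lambda\mid\sqrt x\lambda+\xi\big)^2\Big],\qquad q(S)=\delta^2+\frac{\sigma^4S}{1+\sigma^2S}.$$
The function $\psi$ is bounded and continuous, with $\psi'(x)=\mathbb E[\operatorname{Var}(\lambda\mid\sqrt x\lambda+\xi)^2]$ (Guo, Wu, Shamai, and Verdú, 2011). For $u>0$, let $S(u)$ be the smallest nonnegative solution of
$$S=\Gamma_u(S):=uN\,\psi\big(uT\,q(S)\big),\qquad\text{and put}\qquad\Phi(u)=\frac{S(u)}{1+S(u)} .\tag{5}$$

An index with signal-to-noise ratio $S$, together with the target, explains a share $q(S)$ of the factor. Regressing the predictors on this proxy and scaling them optimally gives a new index with ratio $N\psi(Tq(S))$. The parameter $u$ multiplies both dimensions of the panel.

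**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, there is $c'>0$, depending only on $c$, with the following property. For each fixed $u>1$, every forecast combination of order $D\le T^{c'}$ and every polynomial forecast of degree $D\le T^{c'}$ satisfies*
$$\operatorname{Eff}(\hat y)\le\Phi(u)+o(1).$$

**Proposition 2.2.** *Under Assumptions 2.1 and 2.2, for each fixed $\zeta\in(0,1/4)$,*
$$\operatorname{Eff}(\hat y_{\text{is-PCA}})\ge\Phi(1-3\zeta)-o(1).$$

The $o(1)$ terms vanish as $T\to\infty$, uniformly over forecasts and over all parameters allowed by the assumptions. Applying Proposition 2.2 to a slightly larger panel gives the comparison.

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold. Fix $\epsilon>0$ and $\zeta\in(0,1/4)$ with $(1+\epsilon)(1-3\zeta)>1$. Then is-PCA with $\lceil(1+\epsilon)N\rceil$ predictors and $\lceil(1+\epsilon)T\rceil$ periods is, up to $o(1)$, at least as efficient as every forecast in Proposition 2.1 that uses $N$ predictors and $T$ periods.*

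We keep $u$ in the statements because $\Phi$ can jump from zero to one, as Section 3 shows. The ceiling concerns the two classes of Section 2.2. It is not a bound on all measurable forecasts, and we do not claim that is-PCA belongs to either class.

## 3 Applications

In this section, a share $\pi$ of the predictors have loadings $\pm a$, with equally likely signs, and the rest have loading zero. We consider sequences that satisfy Assumptions 2.1 and 2.2 and
$$\delta\to0,\qquad N\pi a^2\to\infty,\qquad T\delta^2a^2\to h\in(0,\infty),\qquad NT\pi^2a^4\to\kappa\in(0,\infty).\tag{6}$$
One example is $N=T^2$, $\delta^2=T^{-1/4}$, $a^2=hT^{-3/4}$, and $\pi=\sqrt\kappa\,T^{-3/4}/h$.

A forecaster who knew the loadings would have efficiency tending to one. An informative predictor has a $t$-statistic with limiting mean $\pm\sqrt h$. The number $\kappa$ is the signal-to-noise ratio of PCA, whose usual threshold is $\kappa=1$.

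### 3.1 A Sharp Threshold

Define
$$\kappa^*(h)=\max_{w>0}\frac{w}{\sinh(h+w)}=\frac1{\cosh z},\qquad\text{where } z-\tanh z=h .$$

**Proposition 3.1.** *Assume (6). If $\kappa<\kappa^*(h)$, every forecast in Proposition 2.1 has efficiency at most $o(1)$. If $\kappa>\kappa^*(h)$, is-PCA with a sufficiently small fixed $\zeta$ has efficiency $1-o(1)$.*

The threshold tends to one as $h\to0$ and behaves as $2e^{-h-1}$ for large $h$. For mean $t$-statistics of one, two, and three, it is about $0.28$, $0.013$, and $0.00009$.

### 3.2 Comparison with PCA and s-PCA

Principal component regression with any number of components, partial least squares, and ridge regression all forecast by $\omega'X_{T+1}$, with $\omega=X'z$ for some $z\in\mathbb R^T$. For s-PCA with any number of components, $\omega=\operatorname{diag}(\tau_i^2)X'z$. We apply these methods to the raw predictors, whose variances are already $1+o(1)$.

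**Proposition 3.2.** *Assume (6), and let $z$ be any function of $(X,y)$. Then*
$$\operatorname{Eff}(\omega'X_{T+1})\le\frac{\tilde\kappa}{1+\tilde\kappa}+o(1),$$
*with $\tilde\kappa=\kappa$ if $\omega=X'z$, and $\tilde\kappa=\kappa(1+h)^2/3$ if $\omega=\operatorname{diag}(\tau_i^2)X'z$.*

Thus the gain from scaling once by the slope is at most polynomial in $h$, while the threshold for is-PCA falls exponentially. At $h=4$ and $\kappa=0.02$, limiting efficiency is at most 2% for PCA and at most 15% for s-PCA. It is 100% for is-PCA.

## 4 Conclusion

In a Gaussian one-factor model with small loadings, one scalar equation bounds what can be achieved by combining small forecasting models. Scaling predictors by their predictive power reaches this bound, provided that the scale is learned from the data and refreshed as the factor estimate improves.

The results are asymptotic, and the block sizes and bins were chosen for the proofs. We assume known unit variances for the target and the idiosyncratic errors. We do not treat serial dependence or additional latent factors.

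## Appendix A: Proof of Proposition 2.1

Write $S=S(u)$. If $S>\log T$, then $\Phi(u)=1-o(1)$ and there is nothing to prove. If $S=0$, all loadings vanish and $\operatorname{Eff}\le0$. So assume $0<S\le\log T$.

**Step 1: Rotation.** Rotate the $T$ periods so that the first basis vector is $y/\|y\|$. The first row of the panel becomes $\tau=f\lambda+g$, where $g$ is standard normal and $f\mid y\sim N(\delta\|y\|,\sigma^2)$. The other rows, indexed $1,\dots,T-1$, have independent $N(0,\sigma^2)$ factors. Append $X_{T+1}$ as row $0$, with factor $Z_0\sim N(0,1)$. These $T$ rows form a matrix $Z\lambda'+e$.

With probability $1-o(1)$, $f^2\le uT\delta^2$. From now on we condition on such a pair $(y,f)$. It suffices to show that $p=\hat y/\delta$ satisfies
$$\mathbb E(p-Z_0)^2\ge\frac1{1+S}-o(1).$$

**Step 2: From combinations to polynomials.** Put $\rho=u^{-1/2}$ and $\theta=\lambda/\rho$. Represent the matrix as $\rho Y+\sqrt{1-\rho^2}\,e'$, where $Y=Z\theta'+e''$ and $e',e''$ are independent standard normal matrices. Averaging $p$ over $e'$ does not increase its error, by Jensen's inequality. It maps polynomials to polynomials without raising the degree.

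For a combination, this averaging replaces $p_A$ by $U_\rho p_A$, where $U_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. Fix $\tau$, and let $d_A$ be the part of $U_\rho p_A$ of degree above $M$. Put $r=1+1/\rho>2$. Under the standard Gaussian measure, $\|U_{\sqrt\rho}\,\phi\|_r\le\|\phi\|_2$ for every $\phi$ (Nelson, 1973). Hence
$$\|d_A\|_r\le\rho^{M/2}\sup|p_A|.$$

Let $\mathcal L_A$ be the density of the columns $Y_A$ given $\tau$, relative to that measure. Fix an integer $k\ge r/(r-2)$, and put $w=k^2uDa^2$. With conditionally independent copies $(\theta^j,Z^j)$, $j\le k$,
$$\|\mathcal L_A\|_k^k=\mathbb E\exp\sum_{j<l}\langle\theta_A^j,\theta_A^l\rangle\langle Z^j,Z^l\rangle\le\mathbb E e^{w|\langle Z^1,Z^2\rangle|}\le2(1-w^2)^{-T/2}.$$
The last expression is at most $3$ for large $T$ if $c'<c$. Hölder's inequality gives $\mathbb E[d_A^2\mid\tau]\le3\|d_A\|_r^2$.

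By (4), dropping all the $d_A$ changes the averaged $p$ by at most $2\rho^{M/2}e^D/\delta$ in $L^2$. This is below $1/T$ for some $M=O(D+\log T)$, and we take $M\ge D$. It remains to treat polynomials $p$ of degree at most $M$ in $Y$, with coefficients depending on $\tau$. Below, $a$ denotes the bound on $|\theta_i|$, which is $\sqrt u$ times the original bound.

**Step 3: A cumulant bound.** This step and the next follow Li (2026). The vector $\tau$ observes $\theta$ with precision $x_0=\rho^2f^2\le T\delta^2$. Put $x=Tq(S)$ and $x_1=x-x_0$. Introduce auxiliary variables for the columns and rows,
$$R_i=x_1\theta_i+\sqrt{x_1}\,\xi_i,\qquad R_t=SZ_t+\sqrt S\,\xi_t,$$
with independent standard normal $\xi$'s. Given $(\tau,R)$, the $\theta_i$ and $Z_t$ are independent. Each follows an exponential family whose natural parameter is its own $R$.

Write $m_i,m_t$ for the conditional means and $V_i$ for the conditional variance of $\theta_i$. Rows $t\ge1$ have conditional variance $v=\sigma^2/(1+\sigma^2S)$. We have
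$$N\mathbb Em_i^2=S,\qquad T\mathbb Em_t^2=T\sigma^2vS\le x_1\ \ (t\ge1),\qquad NTv^2\,\mathbb EV_i^2\le1.\tag{A.1}$$
The first relation is (5), and the second follows from the definition of $q$. The third says $\Gamma_u'(S)\le1$, which holds because $\Gamma_u(S')>S'$ for $S'<S$.

Let $\Theta=Z\theta'$. For a multi-index $\alpha=(\alpha_{ti})$, let $\mathcal K_\alpha$ be the joint cumulant, given $(\tau,R)$, of $Z_0$ and $\alpha_{ti}$ copies of each $\Theta_{ti}$. Let $\bar{\mathcal K}_\alpha=\mathbb E_\xi\mathcal K_\alpha$, and let $\bar p(\Theta)=\mathbb E_{e''}\,p(\Theta+e'')$. The moment–cumulant identity gives
$$\mathbb E[Z_0\bar p\mid\tau,R]=\sum_\alpha\frac{\mathcal K_\alpha}{\alpha!}\,\mathbb E[\partial^\alpha\bar p\mid\tau,R].$$
Since $\partial^\alpha\bar p$ does not depend on $\xi$, taking expectations gives the first identity below. The second is the Hermite expansion in $e''$:
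$$\mathbb E[Z_0p]=\sum_{|\alpha|\le M}\frac{\mathbb E[\bar{\mathcal K}_\alpha\,\partial^\alpha\bar p]}{\alpha!},\qquad\mathbb Ep^2=\sum_{|\alpha|\le M}\frac{\mathbb E(\partial^\alpha\bar p)^2}{\alpha!}.$$
If the coefficients of $p$ are unbounded, first restrict to values of $\tau$ where they are bounded and then pass to the limit. By Cauchy–Schwarz,
$$\mathbb E(p-Z_0)^2\ge1-\sum_{|\alpha|\le M}\mathbb E\bar{\mathcal K}_\alpha^2/\alpha!.\tag{A.2}$$

**Step 4: Removing trees.** View $\alpha$ as a bipartite multigraph on rows and columns. By independence, $\mathcal K_\alpha=0$ unless $\alpha$ is empty, or is connected and contains row $0$. Repeatedly delete vertices of degree one other than row $0$. What remains is the *core* $\beta$, and $\alpha!=\beta!$.

Attaching a new leaf $j$ to a vertex $l$ changes a cumulant $\mathcal K$ into $m_j\partial_l\mathcal K$, where $\partial_l=\partial/\partial R_l$. Indeed, the variable at $j$ is independent of all the others, and differentiating in a natural parameter adds one argument to a cumulant. So if vertex $j$ has $k_j$ children in the deleted trees,
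$$\mathcal K_\alpha=\Big(\prod_{j\in\beta}\partial_j^{k_j}\Big)\mathcal K_\beta\ \cdot\prod_{j\in\alpha\setminus\beta}\partial_j^{k_j}m_j .$$
The factors involve disjoint sets of vertices, so $\mathbb E\bar{\mathcal K}_\alpha^2$ factorizes in the same way.

Give a deleted vertex the weight $\mathbb E(\mathbb E_\xi\partial_j^{k_j}m_j)^2$, and give a tree the product of its vertex weights. For a Gaussian variable of variance $s$, Parseval's identity reads
$$\sum_{k\ge0}\frac{s^k}{k!}\big(\mathbb E_\xi\phi^{(k)}\big)^2=\mathbb E_\xi\phi^2.\tag{A.3}$$
It applies here because all the functions involved, and their derivatives, grow at most polynomially.

We claim that the total weight of labeled trees avoiding row $0$ is at most $S$ for trees rooted at a column, and at most $x_1$ for trees rooted at a row. Use induction on the height, allowing labels to repeat. By (A.3), the two totals are at most $N\mathbb Em_i^2$ and $T\mathbb Em_t^2$, and (A.1) closes the induction.

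Now sum over the trees attached to a fixed core, and apply (A.3) at each core vertex. This gives
$$\sum_{|\alpha|\le M}\frac{\mathbb E\bar{\mathcal K}_\alpha^2}{\alpha!}\le\sum_{\text{cores }\beta,\ |\beta|\le M}\mathbb E\mathcal K_\beta^2 .$$
The core with no edges contributes $\mathbb Em_0^2=S/(1+S)$. By (A.2), it remains to show that the other cores contribute $o(1)$.

**Step 5: Counting cores.** Put $B=M\log T$. Below, $C$ denotes absolute constants and $T$ is large. In particular, $1/v\le B^C$.

Let a core have $E$ edges, $n_c$ columns, and $n_r$ rows other than row $0$. Put
$$A_c=E-2n_c\ge0,\qquad A_r=E-2n_r\ge1.$$
Its number of independent cycles is the integer $\ell=(A_c+A_r)/2\ge1$.

We use the formula of Leonov and Shiryaev (1959) for cumulants of products. Count the argument $Z_0$ as an extra half-edge at row $0$. Partition the half-edges at every vertex into blocks, and split each vertex into its blocks. Then $\mathcal K_\beta$ is the sum, over partitions whose split graph is connected, of the product of the block cumulants. Connectedness allows at most $\ell$ vertices to be split. Row blocks have size at most two, because the rows are conditionally Gaussian.

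Call a vertex *special* if it is row $0$, has degree at least three, or is split. Call the others *ordinary*. The first two kinds of special vertices have total degree at most $3(A_c+A_r)=6\ell$, so all special vertices have total degree at most $8\ell$.

A core consists of at most $3\ell$ paths joining vertices of the first two kinds. For given $\ell$, there are therefore at most $B^{C\ell}$ shapes. Each shape has at most $B^{C\ell}$ admissible partitions and at most $N^{n_c}T^{n_r}$ labelings.

**Step 6: Bounding one term.** For a fixed partition, the second moment factorizes over vertices. An ordinary row contributes $v^2$, and an ordinary column contributes at most $1/(NTv^2)$ by (A.1). A special row of degree $d$ contributes at most $B^{Cd}$, by Gaussian moment bounds.

Consider a special column of degree $d$, and put $H=\max(1,Ta^2S)\le T$. If all its blocks are singletons, it contributes
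$$\mathbb Em_i^{2d}\le a^{2d-2}S/N\le a^{2(d-2)}H/(NT).\tag{A.4}$$
Otherwise, let $j$ be the sum of $(\text{size}-2)_+$ over its blocks. We claim that it contributes at most
$$B^{Cd}\,a^{2(d-2)}H^{-j}/(NT).\tag{A.5}$$

To see this, note that $(\tau_i,R_i)$ has a sufficient statistic $\sqrt x\,\theta_i+\xi$ with $\xi$ standard normal. Thus $\sqrt x(m_i-\theta_i)=\xi-\mathbb E[\xi\mid\tau,R]$. By Jensen's inequality,
$$\mathbb E\exp\{x(\theta_i-m_i)^2/16\}\le\mathbb Ee^{\xi^2/4}=\sqrt2.$$
Let $w=\min(2a,B/\sqrt x)$ and $\Pi=\mathbb P(|\theta_i-m_i|>w\mid\tau,R)$. Then $\mathbb E\Pi\le2e^{-B^2/16}\le T^{-M}/(NT)$. Also, $x\ge T\sigma^2vS$ gives $w^2/a^2\le B^C/H$.

A cumulant of order $b\ge2$ is at most $b^b$ times the $b$th absolute central moment. It is therefore at most $b^b(w^{b-2}V_i+(2a)^b\Pi)$ in absolute value. Multiplying over blocks, and using $|m_i|\le a$ and $V_i\le a^2$, bounds the column's factor by
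$$d^d\big(w^ja^{d-2-j}V_i+(4a)^d\Pi\big).$$
Squaring and using (A.1) proves (A.5).

The powers of $H$ in (A.4) and (A.5) offset each other. A connected graph has at most $2+\sum(\text{degree}-2)_+$ leaves. Apply this to the split graph, with one leaf added at the end of the extra half-edge. Let $J$ be the sum of $j$ over all columns. There are then at most $1+J$ singleton column blocks. Each column of type (A.4) has at least two of them, so there are at most $\lfloor(1+J)/2\rfloor\le J$ such columns. The total power of $H$ is nonpositive.

Finally, $n_c-n_r=(A_r-A_c)/2\le\ell$. Ordinary columns thus outnumber ordinary rows by at most $C\ell$, and the powers of $v$ cost at most $B^{C\ell}$. Summed over labelings and partitions, each shape contributes at most
$$B^{C\ell}a^{2A_c}T^{n_r-n_c}=B^{C\ell}(Ta^4)^{A_c/2}T^{-A_r/2}\le\big(B^CT^{-2c}\big)^\ell .$$
The sum over shapes and over $\ell\ge1$ is $o(1)$ if $c'$ is a small enough multiple of $c$. ∎

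## Appendix B: Proof of Proposition 2.2

Write $A\lesssim B$ if $A\le L^CB$, with $C$ depending only on $c$ and $\zeta$. The exponents can be chosen so that all the Gaussian and Bernstein bounds below hold together with probability at least $1-T^{-2}$. The forecast is clipped, so the exceptional event adds $o(\delta^2)$ to its error. Clipping can increase the error only when $|Z_{T+1}|>L$, which also costs $o(\delta^2)$. We repeatedly use
$$a/\delta\le T^{-c},\qquad 1/(\delta^2\sqrt T)\le T^{-c}.$$

Follow a run with $|\tilde\delta-\delta|\le1/T$, and let $Z$ be the factor on the training block. Put $b_0=\delta/\sigma$, $b_j=\lambda'w_j$, $f_j=Z'z_j$, and $S_k=\|P_k\lambda\|^2$.

**Step 1: The updated $t$-statistics.** There are independent standard normal vectors $g_k\in\mathbb R^N$ and $\tilde g_k\in\mathbb R^n$ such that
$$r_k=(I-P_k)(f_k\lambda+g_k),\qquad(I-Q_k)X^\circ w_{k+1}=(I-Q_k)(b_{k+1}Z+\tilde g_{k+1}).\tag{B.1}$$
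Each is independent of $(\lambda,Z,y^\circ)$ and of everything computed before it.

This follows by induction. Given the past, the noise matrix projected off all previously used left and right directions is standard Gaussian on the remaining subspace. Each new direction is determined by the past and lies in that subspace. It therefore reveals a fresh projected Gaussian vector, which we complete with independent Gaussian coordinates.

On a hold-out block, $\beta^{(k)}=\delta_k\lambda+s_kg^{(k)}$, where $g^{(k)}$ is standard normal and $|\delta_k-\delta|+s_k\lesssim T^{-1/2}$. The vector $w_k$ lies in the span of the bin indicators and the earlier weights. That space has dimension $\lesssim1$ and is independent of $g^{(k)}$. Hence
$$|\hat b_j-b_j|\lesssim(1+|b_j|)/(\delta\sqrt T).\tag{B.2}$$

Suppose $S_k\le\log T$, and write $q=q(S_k)$. Then $\delta^2\le q\le\delta^2+S_k$ and $S_k\lesssim q$. By (B.1), $z_0,\dots,z_k$ is the Gram–Schmidt basis of the columns of
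$$W=Zb'+(\varepsilon,\tilde g_1,\dots,\tilde g_k),\qquad b=(b_0,\dots,b_k)'.$$
The Gaussian Gram matrix of $(Z,\varepsilon,\tilde g_1,\dots,\tilde g_K)$ concentrates. So $W'W/n$ and $W'Z/n$ differ from $I+bb'$ and $b$ by $\lesssim T^{-1/2}$.

Now $f=\mathcal C^{-1}W'Z$, where $\mathcal C$ is the lower Cholesky factor of $W'W$. Applying the inverse Cholesky factor of $I+bb'$ to $b$ gives $F(b)$, and $\|F(b)\|^2=q$ by telescoping. The dimension and the condition number are $\lesssim1$, so these maps have Lipschitz constants $\lesssim1$. With (B.2), we get
$$\|f-\sqrt nF(b)\|\lesssim1,\qquad\|\hat f-f\|\lesssim1/\delta.$$
Substituting (B.1) in (2), and using $\|P_jg_j\|\lesssim1$, gives
$$\tau^{(k)}=(\nu'f)\lambda+\sum_j\nu_jg_j+\Delta^\circ,\qquad\nu'f=(1+o(1))\sqrt{nq},\qquad\|\Delta^\circ\|\lesssim\sqrt q/\delta.\tag{B.3}$$

**Step 2: Binning loses little.** Let $1\le\mu\le T$ and $t=\mu\lambda+\xi$, with scalar $\lambda\sim G$. Let $\eta=\mathbb E[\lambda\mid t]$, let $\phi$ be the conditional mean of $\lambda$ given the bin of $t$, and put $s=N\mathbb E\phi^2=N\mathbb E\lambda\phi$. We claim that
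$$s\ge(1-o(1))N\psi(\mu^2)-T^{-1}.\tag{B.4}$$
We must bound $\mathbb E(\eta-\phi)^2=\psi(\mu^2)-s/N$. The event $|\xi|>L$ contributes less than any power of $T$ to each expectation below, and we omit it.

For $|t|\le L^2$, monotonicity of $\eta$ gives $|\eta(t)-\phi(t)|\le\eta(t+w)-\eta(t-w)$, where $w=L^{-2}$. In terms of the positive and negative parts of $\eta$, the square of this difference is at most
$$2\big[\eta_+^2(t+w)-\eta_+^2(t-w)\big]+2\big[\eta_-^2(t-w)-\eta_-^2(t+w)\big].$$
This expression is nonnegative for all $t$. Shifting $\xi$ by $\pm w$ multiplies its density by $1+O(1/L)$ on $|\xi|\le L$. The expectation is therefore $O(1/L)\,\mathbb E\eta^2$.

For $|t|>L^2$, the inner endpoint $t_0$ of the bin satisfies $|\mu\lambda-t_0|\le2|t|/L\le4|\mu\lambda|/L$. Compare $\phi$ with the estimator $t_0/\mu$ clipped to $[-a,a]$. With expectations restricted to this region,
$$\mathbb E(\lambda-\phi)^2\le16L^{-2}\,\mathbb E\lambda^2=16L^{-2}\big[\mathbb E\phi^2+\mathbb E(\lambda-\phi)^2\big].$$
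So $\mathbb E(\eta-\phi)^2\le\mathbb E(\lambda-\phi)^2=O(L^{-2})\,\mathbb E\phi^2$ there. This proves (B.4).

**Step 3: One round.** Round the pair $(\sqrt{1-\zeta^2}\,\nu'f,\ \nu)$ to a point $(\mu,\bar\nu)$ of a fixed $(NT)^{-1}$-net of the product of $[1,T]$ and the unit sphere. The logarithm of the size of the net is $\lesssim1$. By (B.3), the binned statistics are
$$t_i=o_i+\Delta_i+\zeta\xi_i^{(k)},\qquad o=\mu\lambda+\sqrt{1-\zeta^2}\sum_j\bar\nu_jg_j,\qquad\|\Delta\|\lesssim\sqrt q/\delta,$$
and $\mu^2\ge(1-2\zeta)Tq$.

Take $\phi$ and $s$ from Step 2. Let $\chi_i(t)$ stand for either $\lambda_i\phi(t)$ or $\phi(t)^2$, so that $|\chi_i|\le a|\phi|\le a^2$. Put $\bar\chi_i(d)=\mathbb E_\xi\chi_i(o_i+d+\zeta\xi)$ and $\gamma_i=\mathbb E_\xi\phi(o_i+\zeta\xi)^2$. We use three estimates.

- For a fixed net point, the $\bar\chi_i(0)$ are i.i.d. Their sum has mean $s$ and variance at most $a^2s$. Bernstein's inequality and a union bound give $|\sum_i\bar\chi_i(0)-s|\lesssim a\sqrt s+a^2$. In particular, $\sum_i\gamma_i\lesssim s+a^2$.
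- If $|d|\le\zeta$, the chi-square distance between shifted normals gives $|\bar\chi_i(d)-\bar\chi_i(0)|\le2a\sqrt{\gamma_i}\,|d|/\zeta$. Otherwise the difference is at most $2a^2d^2/\zeta^2$. So $\sum_i|\bar\chi_i(\Delta_i)-\bar\chi_i(0)|\lesssim a\|\Delta\|\sqrt{s+a^2}+a^2\|\Delta\|^2$.
- By the first two estimates, $\sum_i\chi_i(t_i)$ has variance $\lesssim a^2(s+q)$ over $\xi^{(k)}$. Bernstein's inequality gives $|\sum_i\chi_i(t_i)-\sum_i\bar\chi_i(\Delta_i)|\lesssim a\sqrt{s+q}+a^2$.

Since $a\le T^{-c}\sqrt q$ and $a\|\Delta\|\lesssim T^{-c}\sqrt q$, both $\sum_i\lambda_i\phi(t_i)$ and $\sum_i\phi(t_i)^2$ differ from $s$ by $\lesssim T^{-c}(s+q)$.

Let $P$ project on the vectors that are constant within bins. Its range contains $(\phi(t_i))_i$. If $s\ge q/L$, it follows that $\|P\lambda\|^2\ge(1-o(1))s$. Moreover, $m=P\beta^{(k+1)}$ differs from $\delta_{k+1}P\lambda$ by $\lesssim T^{-1/2}$, which is $o(\delta\|P\lambda\|)$. Because $m$ lies in the range of $P$,
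$$S_{k+1}\ge(\lambda'm)^2/\|m\|^2\ge(1-o(1))s.$$
Here we set $S_{k+1}=S_k$ if the run stops, in which case $m$ is almost surely in the range of $P_k$. Whether or not $s\ge q/L$, (B.4) now gives
$$S_{k+1}\ge(1-o(1))N\psi\big((1-2\zeta)Tq(S_k)\big)-o(\delta^2+S_k).\tag{B.5}$$

**Step 4: Iteration.** Put $u=1-3\zeta$. Since $q'\le1$ and $q\ge\delta^2$, we have $u\,q(S+\zeta\delta^2)\le(1-2\zeta)q(S)$. Also, $\Gamma_u(S)\ge\min\{S,S(u)\}$ for all $S\ge0$. Thus (B.5) implies
$$S_{k+1}\ge(1+2\zeta)\min\{S_k+\zeta\delta^2,\,S(u)\}-o(\delta^2+S_k).$$

While $S_k<\min\{S(u),\log T\}$, there are two possibilities. Either $S_{k+1}\ge S(u)-o(1)$, or $S_{k+1}\ge(1+\zeta)(S_k+\zeta\delta^2)$ and the run continues. The second can happen only $O(\log T)$ times. So some $k\le K$ has $S_k\ge\min\{S(u),\log T\}-o(1)$.

**Step 5: Selection.** Given $\lambda$ and $\omega$, the error of a candidate is $R(\omega)=(\delta-\omega'\lambda)^2+\|\omega\|^2$. By (3) and (B.2), the candidate built from $w_1,\dots,w_k$ has
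$$R(\omega)/\delta^2=\frac1{1+S_k}+o(1)\le1-\Phi(u)+o(1).$$

On the last block, the variables $\delta Z_t-\omega'X_t$ are i.i.d. $N(0,R(\omega))$ and independent of $\varepsilon_t$. Apart from a term common to all candidates, the empirical loss is $(1+o(1))R(\omega)$ plus a cross term $\lesssim\sqrt{R(\omega)/T}$. This holds simultaneously for the at most $TK+1$ candidates. The selected candidate therefore has error at most $(1+o(1))\min R+o(\delta^2)$. ∎

## Appendix C: Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Bayes' rule gives $\psi(x)=\pi^2a^2J(xa^2)$, where
$$J(z)=\mathbb E\,\frac{e^{-z}\sinh^2(\sqrt z\,\xi)}{1-\pi+\pi e^{-z/2}\cosh(\sqrt z\,\xi)} .$$
By (6), $Ta^2\to\infty$ and $\pi Ta^2\to0$. In particular $\pi\to0$, so $J(z)\to\sinh z$ by dominated convergence. The convergence is locally uniform because $J$ is monotone. Writing $w=Ta^2S$, we get, uniformly for bounded $w$,
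$$Ta^2\,\Gamma_u(S)\to u\kappa\sinh\big(u(h+w)\big).\tag{C.1}$$

If $\kappa<\kappa^*(h)$, this limit is below $w$ for some $w>0$ and some $u>1$. Then $S(u)\le w/(Ta^2)\to0$, and Proposition 2.1 applies.

If $\kappa>\kappa^*(h)$, choose $u=1-3\zeta>3/4$ so that the limit exceeds $w$ for all $w\ge0$. Fix $B>0$. We show that $\Gamma_u(S)>S$ on $[0,B]$ for large $T$. For $w$ below any fixed $w_0$, this follows from (C.1).

For $w\ge w_0$, put $z=uTa^2q(S)$, so that $w/(2+2B)\le z\le Ta^2$. Apply Cauchy–Schwarz to the posterior mean and the function $\operatorname{sign}(t)\mathbf 1\{|t|>\sqrt z\}$. For $z\ge1$, this gives $J(z)\ge1/[16(\pi+e^{-z/2})]$. Hence
$$\frac{J(z)}{z}\ge\frac1{16\,(\pi Ta^2+ze^{-z/2})}.$$
The right side is arbitrarily large when $w_0$ and $T$ are large. So $Ta^2\Gamma_u(S)=(u\kappa+o(1))J(z)>w$. As $B$ is arbitrary, $S(u)\to\infty$, and Proposition 2.2 applies. ∎

**Proof of Proposition 3.2.** Write $\omega=\mathcal DX'z$ with $\mathcal D=\operatorname{diag}(\varsigma(\tau_i))$, where $\varsigma(t)=1$ or $\varsigma(t)=t^2$. Optimizing over the scale of $\omega$ shows that the conditional efficiency is at most $R/(1+R)$, where
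$$R=\frac{(\omega'\lambda)^2}{\|\omega\|^2}\le\frac{\|X\mathcal D\lambda\|^2}{\lambda_{\min}(X\mathcal D^2X')}.$$

As in Appendix A, $\tau=f\lambda+g$, and here $fa\to\sqrt h$ in probability. We have $X\mathcal D\lambda=Z\,\lambda'\mathcal D\lambda+e\mathcal D\lambda$. By the law of large numbers,
$$\lambda'\mathcal D\lambda=(1+o_p(1))\,N\pi a^2\,\mathbb E\varsigma(\sqrt h+\xi).$$
The component of $e\mathcal D\lambda$ along $y$ is $O_p(N\pi a)$. The rest has norm $O_p(\sqrt{TN\pi a^2})$, because the noise orthogonal to $y$ is independent of $\tau$. Both are $o_p(\sqrt T\,N\pi a^2)$. Thus
$$\|X\mathcal D\lambda\|^2=(1+o_p(1))\,N\kappa\,\big[\mathbb E\varsigma(\sqrt h+\xi)\big]^2 .$$

For fixed $B$, we have $X\mathcal D^2X'\succeq\sum_{i:\lambda_i=0}\min\{\varsigma(g_i)^2,B\}\,e_ie_i'$. Given $y$, the summands are outer products of i.i.d. sub-Gaussian vectors in $\mathbb R^T$. Their mean has smallest eigenvalue $\mathbb E\min\{\varsigma(\xi)^2,B\}$, because $\varsigma^2$ is nondecreasing in $|\xi|$.

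By (6), $N/T\to\infty$, so their average converges to that mean in operator norm (Vershynin, 2018, Theorem 4.7.1). Letting $B\to\infty$ gives
$$R\le\kappa\,\frac{[\mathbb E\varsigma(\sqrt h+\xi)]^2}{\mathbb E\varsigma(\xi)^2}+o_p(1)=\tilde\kappa+o_p(1).$$
Since $R/(1+R)$ is bounded, the result follows by taking expectations. ∎
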